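# The Price of a Dual Solution in Non-Smooth Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror Descent for convex problems with functional constraints produces Lagrange multipliers as a by-product, which suggests that they are no harder to find than a primal solution. This paper determines what they cost. The distance to the nearest solution, which governs the primal problem, has to be replaced by an average of the sizes of the sets of approximate solutions. A method with adaptive stepsizes attains the resulting bound in any proximal setup without knowing these sizes. In the high-dimensional Euclidean case the bound is optimal for every growth profile, even for randomized methods, one linear constraint and a known primal solution. Under a linear error bound, the multiplier can be exponentially more expensive than the primal solution.

## I. Introduction

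Large non-smooth problems with functional constraints are often solved by Mirror Descent (MD) that switches between the objective and a violated constraint [2], [3]. The total stepsize spent on a constraint estimates its Lagrange multiplier [4]. Bayandina's adaptive version [1] finds a primal $\varepsilon$-solution in $2M^2\Theta_0^2/\varepsilon^2$ oracle calls. Here $M^2$ is the harmonic mean of the squared subgradient norms, and $\Theta_0^2$ bounds the distance generating function $d$ at one solution. Theorem 3 of [1] asserts that the same number of calls closes the duality gap. This is not so (see Section II), and it leads us to ask how many calls a dual solution requires, whatever the method.

The later paper [5] obtains the dual bound with $\Theta_0^2$ replaced by the maximum of $d$ over the domain. Accuracy certificates [6], [7] depend on the domain in the same way. One can instead restrict the gap to a ball [8], but that changes the dual problem. Grimmer and Li [9] obtain the rate $O(1/\varepsilon)$ for the gap under Euclidean strong convexity, and Grimmer and Wang [10] derive primal-dual guarantees from primal ones for unconstrained problems. We know of no lower bound for the multipliers themselves.

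We show that the right substitute for $\Theta_0^2$ is the average (3) below. Some cases are listed in the table. The domain is a high-dimensional Euclidean ball of radius $D$ around a *known* solution $x_*$, and $M$ is the Lipschitz constant. Each entry is both an upper and a lower bound, up to an absolute factor, under the side conditions of Section V.

| Assumption on the $\Delta$-solutions, $\Delta\ge\varepsilon$ | Calls needed to close the gap |
|---|---|
| none | $M^2D^2/\varepsilon^2$ |
| within $r\le D$ of $x_*$ for $\Delta=\varepsilon$ | $(M^2r^2/\varepsilon^2)(1+\ln(D/r))$ |
| within $\sqrt{\Delta/\mu}$ of $x_*$, where $\varepsilon\le\mu D^2$ | $M^2/(\mu\varepsilon)$ |
| within $27\Delta/M$ of the solution set | $M^2D^2/\varepsilon^2$ |

In the second row the quadratic dependence on $D$ of [5] becomes logarithmic, and the logarithm is necessary. In the last row the primal problem takes only $O(\log(MD/\varepsilon))$ calls from any starting point.

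The method combines known components: dual averaging [8], Polyak's stepsize [11], and projection of the starting point onto an aggregated cut, as in Haugazeau's method [12] and in level methods [13], [14]. What is new in the upper bound is its dependence on the growth of the problem. A relative of the logarithmic case is the linear convergence of von Neumann's algorithm on well-posed conic systems [15]. The lower bounds use randomly rotated chains [3], [16], together with a restriction of slopes similar to the wall function of [17].

Section II fixes the notation, and Section III gives the method and its analysis. Section IV shows how to hide a multiplier from the oracle. Section V proves the lower bounds.

## II. Preliminaries and Problem Statement

Let $\mathcal X$ be a compact convex subset of $\mathbb R^n$ with a norm $\|\cdot\|$ and conjugate norm $\|\cdot\|_*$. We consider the problem
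$$f(x)\to\min_{x\in\mathcal X}\quad\text{s.t.}\quad g(x)=\max_{1\le j\le m}g_j(x)\le0. \tag{1}$$
The functions are convex and Lipschitz continuous, and Slater's condition holds. At a query point the oracle returns the value and one subgradient of each function. These subgradients, denoted by $\nabla$, are bounded and are fixed functions of the point.

Let $f_*$ be the optimal value, $\mathcal X_*$ the solution set, and $x_*\in\mathcal X_*$. The error
$$\mathcal E(x)=\max\{f(x)-f_*,\ g(x)\}$$
is convex and nonnegative on $\mathcal X$, and $\mathcal E(x_*)=0$. A point of $\mathcal X$ with $\mathcal E(x)\le\Delta$ is a *$\Delta$-solution*. The dual function is
$$\varphi(\lambda)=\min_{x\in\mathcal X}\Big\{f(x)+\sum_{j=1}^m\lambda_jg_j(x)\Big\},\qquad\lambda\ge0 .$$
As in [1], the goal is an *$\varepsilon$-pair*, that is, $\bar x\in\mathcal X$ and $\bar\lambda\ge0$ with
$$f(\bar x)-\varphi(\bar\lambda)\le\varepsilon,\qquad g(\bar x)\le\varepsilon. \tag{2}$$

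Let $d$ be continuous and 1-strongly convex on $\mathcal X$, with minimum $d(x^0)=0$. Define
$$\Theta^2(\Delta)=\max\{d(x):x\in\mathcal X,\ \mathcal E(x)\le\Delta\},\qquad
\bar\Theta^2=2\varepsilon^2\int_\varepsilon^\infty\frac{\Theta^2(\Delta)}{\Delta^3}\,\mathrm d\Delta. \tag{3}$$
The weight in (3) has total mass one, so $d(x_*)\le\bar\Theta^2\le\max_{\mathcal X}d$.

**Example.** Take $\mathcal X=[-D,D]$ with $D\ge2\varepsilon$, and $f(x)=-x$, $g(x)=x$, $d(x)=x^2/2$. Then $x_*=0$, so every $\Theta_0>0$ is admissible in [1]. The method of [1] visits $0,\varepsilon,2\varepsilon,\varepsilon,2\varepsilon,\dots$. Its multiplier is the number of steps on $g$ divided by the number of steps on $f$, which is at most $1-1/N$ after $N$ steps.

Since $\varphi(\lambda)=-D|1-\lambda|$, the gap is at least $D/N-\varepsilon$. Thus the method needs $D/(2\varepsilon)$ steps under any stopping rule. The proof in [1] fails where it takes $x_*$ to minimize the Lagrangian at $\bar\lambda$.

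## III. Mirror Descent with Rescaled Multipliers

The method stores a record value $U$, an affine function $L$ and weights $\pi=(\pi_0,\dots,\pi_m)$. The objective is treated as one more constraint,
$$g_0=f-U+\varepsilon,$$
which is ignored while $U=\infty$.

**Algorithm 1** (input: $\varepsilon$, $d$, $\mathcal X$). Set $U=\infty$, $L\equiv0$, $\pi=0$. For $i=0,1,\dots$:

1. If $g(x^i)\le\varepsilon$ and $f(x^i)<U$, set $U\leftarrow f(x^i)$ and $\bar x\leftarrow x^i$.
2. Choose $j\in\{0,\dots,m\}$ with the largest $g_j(x^i)$. Set $\Delta_i=g_j(x^i)$, $M_i=\|\nabla g_j(x^i)\|_*$ and $h_i=\Delta_i/M_i^2$.
3. Set $L\leftarrow L+h_i\big(\Delta_i+\langle\nabla g_j(x^i),\cdot-x^i\rangle\big)$ and $\pi_j\leftarrow\pi_j+h_i$.
4. If $\min_{\mathcal X}L\ge0$, return $\bar x$ and $\bar\lambda=(\pi_1,\dots,\pi_m)/\pi_0$.
5. Let $x^{i+1}=\arg\min\{d(x):x\in\mathcal X,\ L(x)\le0\}$, and let $\theta$ be a multiplier of the constraint $L\le0$. Set $L\leftarrow\theta L$ and $\pi\leftarrow\theta\pi$.

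Line 1 ensures $\Delta_i\ge\varepsilon$. If $M_i=0$, then $g_j>0$ on $\mathcal X$, so $j=0$; in this case the method returns the $\varepsilon$-pair $(\bar x,0)$.

The multiplier in line 5 exists because $\min_{\mathcal X}L<0$ there. It maximizes the concave function $\theta\mapsto\min_{\mathcal X}(d+\theta L)$ of one variable. Without the rescaling, line 5 would be the usual dual averaging step $x^{i+1}=\arg\min_{\mathcal X}(d+L)$.

**Theorem 1.** *Algorithm 1 returns an $\varepsilon$-pair after a finite number $N$ of oracle calls, and there is a step $i_0$ such that*
$$\sum_{0\le i<N,\ i\ne i_0}\frac1{M_i^2}\le\frac{40\,\bar\Theta^2}{\varepsilon^2}. \tag{4}$$
*Hence $N\le1+40\bar M^2\bar\Theta^2/\varepsilon^2$, where $\bar M^2$ is the harmonic mean of the $M_i^2$, $i\neq i_0$.*

*Proof.* Since $U$ never increases, convexity gives the invariant
$$L\le\sum_{j=0}^m\pi_jg_j\quad\text{on }\mathcal X. \tag{5}$$
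At termination $L\ge0$ and $\pi\ne0$, so Slater's condition forces $\pi_0>0$. Dividing (5) by $\pi_0$ gives $\varphi(\bar\lambda)\ge U-\varepsilon$, and (2) follows.

Put $d_i=d(x^i)$ and $\delta_i=\Delta_i^2/(2M_i^2)$. At the start of step $i$, the point $x^i$ minimizes $d+L$ on $\mathcal X$, and $L(x^i)=0$. So after line 3, for every $x\in\mathcal X$,
$$d(x)+L(x)\ge d_i+\tfrac12\|x-x^i\|^2+h_i\Delta_i-h_iM_i\|x-x^i\|\ge d_i+\delta_i. \tag{6}$$
In particular, $d_{i+1}\ge d_i+\delta_i$. The $\delta_i$ are bounded away from zero and $d$ is bounded, so the method stops.

We claim that
$$d_i\le\Theta^2(\Delta_i),\qquad\text{and}\qquad d_i+\delta_i\le17\,\Theta^2(\Delta_i)\ \text{ if }\Delta_i\ge2\varepsilon. \tag{7}$$
Suppose first that $U\ge f_*+\varepsilon$ after line 1. Then (5) gives $L(x_*)\le0$, and (6) gives $d_i+\delta_i\le d(x_*)$, which implies (7).

Otherwise $g_0\ge f-f_*$. Then $\mathcal E(x^i)\le\Delta_i$, which gives the first inequality. All of $g_0,\dots,g_m$ are at most $\varepsilon$ at the current $\bar x$, and $d(\bar x)\le d_i$. So for $\Delta_i\ge2\varepsilon$,
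$$\Delta_i/2\le M_i\|x^i-\bar x\|\le M_i\big(\|x^i-x^0\|+\|\bar x-x^0\|\big)\le2M_i\sqrt{2d_i}.$$
Thus $\delta_i\le16d_i$, and (7) is proved.

Let $i_0$ be the last step with $\Delta_i<2\varepsilon$. It exists, because $\Delta_i=\varepsilon$ whenever the record is updated. Let $S(\Delta)$ be the sum of the $\delta_i$ over the steps $i\ne i_0$ with $\Delta_i\le\Delta$, and let $k$ be the last such step.

- If $k<i_0$, then $S(\Delta)\le d_{i_0}\le\Theta^2(2\varepsilon)$.
- If $k>i_0$, then $\Delta\ge\Delta_k\ge2\varepsilon$ and $S(\Delta)\le d_k+\delta_k\le17\,\Theta^2(\Delta)$.

Since $M_i^{-2}=4\delta_i\int_{\Delta_i}^\infty\Delta^{-3}\mathrm d\Delta$ and $\int_\varepsilon^{2\varepsilon}\Delta^{-3}\mathrm d\Delta=3\int_{2\varepsilon}^\infty\Delta^{-3}\mathrm d\Delta$, we obtain
$$\sum_{i\ne i_0}\frac1{M_i^2}=4\int_\varepsilon^\infty\frac{S(\Delta)}{\Delta^3}\mathrm d\Delta\le4(3+17)\int_{2\varepsilon}^\infty\frac{\Theta^2(\Delta)}{\Delta^3}\mathrm d\Delta\le\frac{40\,\bar\Theta^2}{\varepsilon^2}.\qquad\blacksquare$$

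**Corollary 1.** *Let $d(x)\le\frac\omega2\|x-x^0\|^2$ and $\|x^0-x_*\|\le R$, and let $\mathcal X$ lie within distance $D$ of $x_*$.*

*(a) If all $\varepsilon$-solutions lie within distance $r\le D$ of $x_*$, then*
$$\bar\Theta^2\le\omega\big(R^2+r^2(1+2\ln(D/r))\big).$$

*(b) If $\mathcal E(x)\ge\mu\|x-x_*\|^\gamma$ with $\gamma>1$, then*
$$\bar\Theta^2\le\omega\Big(R^2+\frac\gamma{\gamma-1}(\varepsilon/\mu)^{2/\gamma}\Big).$$

*Proof.* If the $\Delta$-solutions lie within $\rho(\Delta)$ of $x_*$, then $\Theta^2(\Delta)\le\omega(R^2+\rho(\Delta)^2)$. In (a), convexity of $\mathcal E$ allows $\rho(\Delta)=\min\{D,r\Delta/\varepsilon\}$. In (b), take $\rho(\Delta)=(\Delta/\mu)^{1/\gamma}$. Now integrate in (3). $\blacksquare$

One can take $\omega=1$ for the Euclidean norm and $\omega=O(\log n)$ for the $\ell_1$ norm. If $\mathcal E(x)\ge\frac\mu2\|x-x_*\|^2$ and $x^0$ is an $\varepsilon$-solution, part (b) gives
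$$N\le1+\frac{240\,\omega\bar M^2}{\mu\varepsilon}.$$
So the restarted method of [1] can be completed with a dual solution at the same order of cost. Only quadratic growth of $\mathcal E$ is needed for this, and the Lagrangian need not be strongly convex.

## IV. Hiding the Multiplier

From now on the norm $|\cdot|$ is Euclidean and $d(x)=|x|^2/2$. The domain is a ball centered at the origin; in Lemma 1 and Corollary 2 it may also be the whole space. We choose the units of value and length so that $\varepsilon=1$ and the Lipschitz bound is $M=12$.

A method *succeeds* if it returns an $\varepsilon$-pair, or merely a $\bar\lambda\ge0$ with $\varphi(\bar\lambda)\ge f_*-\varepsilon$. Methods may be randomized and may query anywhere in $\mathbb R^n$. The oracle's choice of a subgradient is part of the instance. (The whole subdifferential at a known $x_*$ would reveal the multiplier.)

Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. A *frame* is an orthonormal system $u_1,v_1,\dots,u_N,v_N$ in the $z$-space. Let $P_i$ be the orthogonal projector onto $\operatorname{span}\{u_i,v_i\}$, and put
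$$Q_kz=z-\sum_{i<k}P_iz,\qquad x^{[k]}=x-\sum_{i>k}P_ix .$$

A *chain of length $N$* assigns to each frame, measurably, convex 4-Lipschitz functions $G_1,W_1,\dots,G_N,W_N,H_+,H_-$ on $\mathbb R^n$ and points $x_\sigma=(t_\sigma,z_\sigma)\in\mathcal X$, $\sigma=\pm1$. The following must hold, with $\beta\in(0,1]$ and $B$ independent of $n$ and of the frame.

- **(C1)** $G_k$ and $W_k$ depend only on the first $k$ pairs of the frame, and $G_k(x)\ge\langle v_k,z\rangle$.
- **(C2)** All the functions are nonpositive at the origin, and $H_\sigma(0,z)\ge0$.
- **(C3)** If $P_iz=0$ for all $i\ge k$, then $H_\pm(x)$, and $G_j(x),W_j(x)$ for $j>k$, are at most $G_k(x)-\beta|Q_kz|$.
- **(C4)** $|x_\sigma|\le B$, $\ \sigma t_\sigma>0$, $\ H_\sigma(x_\sigma)\le-4$, and $G_k(x_\sigma^{[k]})\le-5$, $\ W_k(x_\sigma)\le-4$ for all $k$.

Given a chain, put $\tau=N^{-1/2}\min\{\beta/9,1/B\}$. For $j\le k$ define
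$$G_{j,k}(x)=\max\big\{\langle\xi,x\rangle-G_j^*(\xi):\ |P_i\xi|\le\tau\text{ for }j<i\le k\big\}, \tag{8}$$
where $G_j^*$ is the Fenchel conjugate. By (C1), the vector $\xi=v_j$ is admissible with $G_j^*(\xi)\le0$. So $G_{j,k}$ is finite, convex and 4-Lipschitz, and its subgradients are the maximizers in (8). It depends only on the first $k$ pairs. Moreover,
$$G_{j,N}\le G_{j,k}\le G_{j,j}=G_j,\qquad G_{j,N}(x)\le G_j(x^{[j]})+|x|/B, \tag{9}$$
where the last inequality follows from $\langle\xi,x-x^{[j]}\rangle\le\tau\sqrt N|x|$.

The problem associated with a frame and a sign $\sigma$ is
$$F=\max\{G_{1,N},W_1,\dots,G_{N,N},W_N,H_\sigma\},\qquad f=F-8t,\qquad g=12t. \tag{10}$$
Both $f$ and $g$ are 12-Lipschitz. As the subgradient of $F$, the oracle uses the shortest subgradient of the first function in the list that attains the maximum.

**Lemma 1.** *Every problem (10) has the solution $x_*=0$ with $f_*=0$, and*
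$$|t|\le\mathcal E(x)/4,\qquad F(0,z)\le2\mathcal E(x). \tag{11}$$
*If $n>2N+1+640N^3/\tau^2$, then any method making at most $N$ calls succeeds with probability at most $3/5$ on one of these problems.*

*Proof.* By (C2) and (9), $F(0)=0$ and $F(0,z)\ge0$. Since $F$ is 4-Lipschitz,
$$f(x)\ge F(0,z)+4|t|\ \text{ for }t\le0,\qquad f(x)\ge F(0,z)-g(x)\ \text{ for }t\ge0.$$
This proves the first assertion. It also shows that $g(\bar x)\le1$ implies $f(\bar x)\ge-1$, so success implies $\varphi(\bar\lambda)\ge-2$.

By (C4) and (9), $F(x_\sigma)\le-4$, and therefore
$$\varphi(\bar\lambda)\le-4+(12\bar\lambda-8)t_\sigma .$$
Hence success implies $\operatorname{sign}(\bar\lambda-2/3)=\sigma$. It remains to show that $\sigma$ cannot be guessed.

Choose the frame and $\sigma$ uniformly and independently, and fix the random seed of the method. In a *simulated run*, answer the $k$th query $x^k=(t^k,z^k)$, $1\le k\le N$, with $F$ replaced by
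$$\max\{G_{1,k},W_1,\dots,G_{k,k},W_k\},$$
using the same rule for subgradients. This run does not depend on $\sigma$.

The query $x^k$ depends only on the first $k-1$ pairs. The shortest subgradient $\xi_{j,k}$ of $G_{j,k}$ at $x^k$ depends only on the first $k$ pairs. Consider the event
$$|P_iz^k|\le\tau|Q_kz^k|\ \ (k\le i),\qquad|P_i\xi_{j,k}|\le\tau\ \ (j\le k<i). \tag{12}$$
Given some initial pairs, each later vector of the frame is uniform on the unit sphere of their orthogonal complement. By Markov's inequality for the squared norm, each of the at most $2N^3$ conditions in (12) fails with probability at most $32/(\tau^2(n-1-2N))$. So (12) has probability at least $9/10$.

On this event the true oracle gives the simulated answers. Indeed, for $j\le k$ the vector $\xi_{j,k}$ is admissible for $G_{j,N}$. Thus $G_{j,N}$ and $G_{j,k}$ have the same value and the same shortest subgradient at $x^k$. In particular, $G_{k,N}(x^k)=G_k(x^k)$.

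For the later functions, remove from $x^k$ its components $P_ix^k$ with $i\ge k$. This moves the point by some $\eta\le\tau\sqrt N|Q_kz^k|$. Apply (C3) at the new point and use Lipschitz continuity. Together with (9), this shows that every function after $W_k$ in (10) has value at $x^k$ at most
$$G_k(x^k)-\beta|Q_kz^k|+9\eta\le G_k(x^k).$$
None of them is therefore selected by the oracle.

By induction, the true and simulated runs coincide on the event (12). The average probability of success is thus at most $1/2+1/10$. $\blacksquare$

## V. Lower Bounds

Consider a problem with $M$-Lipschitz functions on the ball of radius $D$ around $x_*=0$, and let $\rho(\Delta)$ be the largest norm of a $\Delta$-solution. Then $\rho$ is nondecreasing, $\rho(\Delta)/\Delta$ is nonincreasing, and $\min\{D,\Delta/M\}\le\rho(\Delta)\le D$. The next theorem covers every such function, up to a constant factor in $M$. We have not tried to optimize the constants.

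**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $D\ge720\varepsilon/M$. Let $\rho$ be nondecreasing on $[\varepsilon,\infty)$, with $\rho(\Delta)/\Delta$ nonincreasing and*
$$\min\{D,720\Delta/M\}\le\rho(\Delta)\le D.$$
*Consider the problems (1) on the ball of radius $D$ that have $M$-Lipschitz functions, one fixed linear constraint, the unique solution $x_*=0$, and all $\Delta$-solutions of norm at most $\rho(\Delta)$ for $\Delta\ge\varepsilon$. If $n$ exceeds a fixed polynomial in $MD/\varepsilon$, then any method that succeeds with probability $2/3$ on all of them needs at least*
$$c\,M^2\int_\varepsilon^\infty\frac{\rho(\Delta)^2}{\Delta^3}\,\mathrm d\Delta \tag{13}$$
*oracle calls in the worst case.*

On this class $\Theta^2\le\rho^2/2$. So Algorithm 1 makes at most $1+40M^2\int_\varepsilon^\infty\rho^2\Delta^{-3}\mathrm d\Delta$ calls and is optimal up to an absolute factor.

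A method may work outward from $x_*$, as Algorithm 1 does, or inward from the boundary. The construction resists both, with one increasing and one decreasing sequence of radii. The sign $\sigma$ stays hidden until the two sequences meet.

*Proof.* In the units of Section IV, $D\ge60$ and $\rho(\Delta)\ge\min\{D,60\Delta\}$. Put $T=D/2$ and $s=t/T$.

*Step 1: the growth function.* For $r\ge0$ let
$$\psi(r)=\max\Big\{\frac r{\rho(1)},\ \sup_{\Delta\ge1:\ \rho(\Delta)<D}\Delta\Big(\frac{30r}{\rho(\Delta)}-1\Big)\Big\}. \tag{14}$$
This function is convex, strictly increasing and $\frac12$-Lipschitz, and $\psi(0)=0$. Also,
$$\psi(\rho(\Delta_0)/30)\le\Delta_0\qquad(\Delta_0\ge1). \tag{15}$$
Indeed, at this point the terms with $\Delta\ge\Delta_0$ are nonpositive. The other terms are at most $\Delta_0$ because $\rho(\Delta)/\Delta$ is nonincreasing.

*Step 2: the two sequences.* Starting from $r_1=T$ and $p_0=0$, define
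$$\alpha_k=\psi'_+(4r_k),\quad r_{k+1}^2=(1-\alpha_k^2)r_k^2,\qquad
b_k=2\psi(p_{k-1})+20,\quad p_k^2=p_{k-1}^2+b_k^2 .$$
Since $0<\alpha_k\le\frac12$, we have $\frac56r_k\le r_{k+1}<r_k$. Let $N$ be the last index with $p_N\le r_N$. It exists because $p_1=20\le T$ and $p_k\to\infty$.

To estimate $N$, put
$$\Phi(r)=\int_0^r\frac{y\,\mathrm dy}{\max\{1,\psi(6y)\}^2}.$$
From $\alpha_kr_k\le\psi(5r_k)\le\psi(6r_{k+1})$ we get $\Phi(r_k)-\Phi(r_{k+1})\le\frac12$. From $b_k\le22\max\{1,\psi(p_{k-1})\}$ we get $\Phi(p_k)-\Phi(p_{k-1})\le242$. Since $r_{N+1}<p_{N+1}$,
$$\Phi(T)\le N/2+242(N+1)\le485N. \tag{16}$$
On the other hand, Fubini's theorem and (15) give
$$\Phi(T)=\int_1^\infty\frac2{\Delta^3}\int_0^Ty\,\mathbf 1[\psi(6y)\le\Delta]\,\mathrm dy\,\mathrm d\Delta\ge\frac1{180^2}\int_1^\infty\frac{\rho(\Delta)^2}{\Delta^3}\,\mathrm d\Delta.$$
Thus $N$ is at least (13), for a suitable $c$.

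*Step 3: the chain.* Put $a_k=\alpha_kr_k$ for $k<N$ and $a_N=r_N$, so that $\sum_{i=k}^Na_i^2=r_k^2$. Let
$$w=\sum_{k=1}^Na_ku_k,\qquad q=-\sum_{k=1}^Nb_kv_k,\qquad x_\sigma=(\sigma T,\ \sigma w+q).$$
Then $|w|=T$ and $|q|=p_N\le r_N$, so $|x_\sigma|\le B:=2T$.

Let $\psi_k$ equal $\psi$ on $[0,4r_k]$ and continue linearly with slope $\alpha_k$. These functions are convex and increasing, and $\psi\ge\psi_1\ge\psi_2\ge\cdots$.

Let $\nu_k(x)$ be the Euclidean norm of the vector $z-s\sum_{i\le k}a_iu_i$ after its $u_k$-coordinate has been multiplied by $r_k/a_k$. Since $1\le r_k/a_k\le1/\alpha_k$, the function $\psi_k(\nu_k)$ is convex and $\sqrt2$-Lipschitz. With $\beta=1/(2NT)$, define
$$\begin{aligned}
G_k&=\psi_k(\nu_k)+\langle v_k,z\rangle+4|s|+(N+1-k)\beta|z|,\\
W_k&=\psi_k(\nu_k)-\psi(2r_k)-4,\\
H_\sigma&=\psi_N\big(\tfrac12|z-s(w+\sigma q)|\big)-4\sigma s .
\end{aligned}$$
These functions are convex and 4-Lipschitz, and (C1) and (C2) are immediate.

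To check (C3), let $P_iz=0$ for all $i\ge k$. Then for every $j\ge k$,
$$\nu_j(x)^2=\Big|z-s\sum_{i<k}a_iu_i\Big|^2+s^2r_k^2=|z-sw|^2 .$$
Denote the common value of these $\nu_j(x)$ by $\nu$. Since $\nu\ge|s|r_k\ge|s||q|$, we have $|z-s(w+\sigma q)|\le2\nu$. Hence $H_\pm(x)$ and $W_j(x)$, $j>k$, are at most $\psi_k(\nu)+4|s|$, while
$$G_j(x)=\psi_j(\nu)+4|s|+(N+1-j)\beta|z|\qquad(j\ge k).$$
As $|Q_kz|\le|z|$, (C3) follows.

To check (C4), note that $H_\sigma(x_\sigma)=-4$. Next, $\nu_k(x_\sigma)\le r_k+|q|\le2r_k$, so $W_k(x_\sigma)\le-4$. Finally, $\nu_k(x_\sigma^{[k]})=p_k\le p_{k-1}+b_k$, so
$$G_k(x_\sigma^{[k]})\le\psi(p_{k-1})+b_k/2-b_k+4+1=-5 .$$

*Step 4: the problems belong to the class.* We have $F(0,z)\ge H_\sigma(0,z)>0$ for $z\ne0$, so by (11) the solution is unique. We next show that
$$F(0,z)\ge\psi(|z|/4)-4\qquad(|z|\le D). \tag{17}$$
If $|z|\le8r_N$, this follows from $H_\sigma(0,z)=\psi(|z|/2)$.

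Otherwise, let $k\le N$ be the first index with $4r_k\le|z|$. Then $k>1$ because $|z|\le2T$, and so $|z|<4r_{k-1}\le8r_k$. Since $\nu_k(0,z)\ge|z|$,
$$W_k(0,z)\ge\psi(4r_k)-\psi(2r_k)-4\ge\psi(2r_k)-4\ge\psi(|z|/4)-4 .$$

Now let $x$ be a $\Delta$-solution with $\Delta\ge1$. If $\rho(\Delta)=D$, then $|x|\le\rho(\Delta)$ trivially. Otherwise (11) and (17) give $\psi(|z|/4)\le6\Delta$, and then (14) gives $|z|\le\frac{28}{30}\rho(\Delta)$. Also $|t|\le\Delta/4\le\rho(\Delta)/240$. Hence $|x|\le\rho(\Delta)$.

Lemma 1 now shows that $N$ calls do not suffice. The required dimension is polynomial in $T$, because $400N\le p_N^2\le T^2$. $\blacksquare$

Reducing the primal error from $\Delta$ to $\Delta/2$ by one restart takes about $M^2\rho(\Delta)^2/\Delta^2$ calls. So (13) is also the order of the usual bound for restarts from the worst starting point of the domain. The dual solution costs this much even if we start at $x_*$.

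**Corollary 2.** *On $\mathcal X=\mathbb R^n$, no number of calls independent of $n$ guarantees success with probability $2/3$. This holds even for $M$-Lipschitz problems with one linear constraint, $x_*=0$, and the sharp growth $\mathcal E(x)\ge M|x|/108$.*

*Proof.* Carry out the construction of Steps 2 and 3 with $\psi(r)=r/2$ and any $T\ge30$. Then $F(0,z)\ge H_\sigma(0,z)=|z|/4$ for all $z$. By (11), $\mathcal E(x)\ge|x|/9$, which is the stated growth for $M=12$. By (16), $N\to\infty$ as $T\to\infty$. Apply Lemma 1. $\blacksquare$

For the primal problem, growth away from the solution *set* is as useful as growth away from a point. Suppose that
$$\mathcal E(x)\ge\frac M{27}\operatorname{dist}(x,\mathcal X_*)\qquad(x\in\mathcal X). \tag{18}$$
From a point within $R$ of $\mathcal X_*$, the primal bound of [1, Theorem 1] gives an $(MR/54)$-solution in at most $54^2$ calls. By (18), that point is within $R/2$ of $\mathcal X_*$. So restarts find an $\varepsilon$-solution in $O(\log(MD/\varepsilon))$ calls from any start. For the dual problem, (18) gives no improvement at all.

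**Theorem 3.** *Let $D\ge120\varepsilon/M$, and let $n$ exceed a fixed polynomial in $MD/\varepsilon$. Consider the problems (1) on the ball of radius $D$ that have $M$-Lipschitz functions, one fixed linear constraint, $0\in\mathcal X_*$, and satisfy (18). Any method that succeeds with probability $2/3$ on all of them needs more than*
$$\Big(\frac{MD}{120\,\varepsilon}\Big)^2$$
*oracle calls in the worst case.*

*Proof.* In the units of Section IV, put $N=\lfloor D^2/100\rfloor\ge1$. Let $q_k=-(v_1+\dots+v_k)$, and let $K_k$ be the convex cone generated by $q_1,\dots,q_k$, with $K_0=\{0\}$. Define
$$\begin{aligned}
G_k&=\Big(1+\frac{N+1-k}N\Big)\operatorname{dist}(z,K_k)+\langle v_k,z\rangle+|t|,\qquad W_k\equiv-4,\\
H_\sigma&=\operatorname{dist}(z,K_N)-\sigma t,\qquad x_\sigma=(4\sigma,\ 9q_N).
\end{aligned}$$
These functions are convex and 4-Lipschitz. Conditions (C1), (C2) and (C4) hold by substitution, with $B=10\sqrt N\le D$.

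Let $P_iz=0$ for all $i\ge k$. For $j\ge k$, the orthogonal projection that deletes these components fixes $z$ and maps $K_j$ onto its subset $K_{k-1}$. Hence
$$\operatorname{dist}(z,K_j)=\operatorname{dist}(z,K_{k-1})\ge|Q_kz|\qquad(j\ge k).$$
This gives (C3) with $\beta=1/N$.

It remains to check (18). For $i\le j$ we have $G_{j,N}(0,q_i)\le G_j(0,q_i)\le0$. For $i>j$, (9) gives $G_{j,N}(0,q_i)\le G_j(0,q_j)+1=0$. The functions $G_{j,N}$ are sublinear, because the $G_j$ are. Therefore $F(0,z)=0$ on $K_N$, and $\mathcal X_*$ contains $(\{0\}\times K_N)\cap\mathcal X$.

Projection onto a convex cone does not increase the norm, so it keeps points in $\mathcal X$. Using (11), we obtain
$$\operatorname{dist}(x,\mathcal X_*)\le|t|+\operatorname{dist}(z,K_N)\le|t|+F(0,z)\le\tfrac94\mathcal E(x).$$
This is (18) for $M=12$. By Lemma 1, $N$ calls do not suffice. $\blacksquare$

## VI. Conclusion

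Closing the duality gap in (1) takes $O(1+M^2\bar\Theta^2/\varepsilon^2)$ oracle calls. In the high-dimensional Euclidean case this is optimal for every growth profile, already for one linear constraint. Neither knowledge of a primal solution nor a linear error bound relative to the solution set makes the multiplier cheap. What helps is that all approximate solutions lie in a small set.

The upper bound holds in every proximal setup, but our lower bounds are Euclidean. The exact cost in other norms, and in a fixed dimension, remains open.
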